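# A SHORT CONVERGENCE PROOF FOR THE SYMMETRIC ADJOINT BROYDEN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Cao and Li that the symmetric adjoint Broyden tangent method, with the Li–Fukushima line search, converges globally and superlinearly. As in their work, the function is continuously differentiable and its Jacobian is Lipschitz continuous and nonsingular on a bounded level set. The proof rests on a bound for the ratio of consecutive residuals that holds at every iteration. Multiplying these bounds replaces the subsequence argument, the local analysis and the counting argument of the original proof. Symmetry is not needed. The original statement also calls the solution unique. We show that, under these assumptions, this is true exactly when the level set is connected.

**Key words:** *adjoint Broyden update, nonlinear equations, nonmonotone line search, global convergence, superlinear convergence*

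**Mathematics Subject Classification:** *65H10, 65K05, 90C53*

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable with Jacobian $F'$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm.

A quasi-Newton direction need not be a descent direction for $\|F\|$, so quasi-Newton methods for (1.1) require special line searches. Griewank [6] gave the first such line search for Broyden's method. Li and Fukushima [8] introduced a nonmonotone backtracking rule and proved global and superlinear convergence of a Broyden-like method that uses it. Adjoint Broyden methods were analysed locally by Schlenkrich, Griewank and Walther [12] and globally by Schlenkrich and Walther [13]. Cao and Li [3] derived a symmetric adjoint update and combined it with the rule of [8]. Their main result [3, Theorems 3.6 and 3.8] is that the iterates converge superlinearly to a solution if $F'$ is symmetric, nonsingular and Lipschitz continuous on a suitable bounded level set.

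The proof in [3] follows the scheme of [8], on which Burdakov and Kamandi [2] also rely for multipoint secant methods. We know of no other proof for this algorithm. Using lemmas quoted from [8], it first shows that the error $\delta_k$ of the quasi-Newton matrix along the step is small on average. Three further stages follow.

(i) Global convergence is obtained from subsequences of iterates and directions, with cases according to the acceptance test and the limiting step length.

(ii) An analysis near the solution shows that the unit step is accepted when $\delta_k$ is small.

(iii) A count of these iterations gives linear convergence, from which $\delta_k\to0$ is deduced.

In this paper, the three stages are replaced by the inequality

$$\|F(x_{k+1})\|\le C(\delta_k+\omega_k)\|F(x_k)\|,\qquad \omega_k\to0. \tag{1.2}$$

It holds at every iteration, whatever the step length, and its proof makes no reference to a solution. The factors in (1.2) tend to zero in mean square, so their geometric means tend to zero. Thus the residuals decay faster than any geometric sequence, and the theorem follows in a few lines.

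The simplification lies in establishing (1.2) for this line search before any convergence is known. The other ingredients are known, and we reprove all that we use. Lemma 2.1 is a bounded deterioration estimate in the manner of Broyden, Dennis and Moré [1], and is contained in [3]. Lemma 3.2 is essentially from [8]. Lemma 3.3 is a quantitative form of the averaging lemmas of [3, 8], and the idea of applying it twice comes from those papers. The estimate along the search direction in Lemma 3.4 is of a kind familiar from inexact Newton methods [5]. Bounding a product of contraction factors through their mean is a standard way to obtain explicit quasi-Newton rates; see [9, 11] for local results and [7] for BFGS on strongly convex functions. Griewank [6] had already obtained a rate of this type for a different update and line search (see the account in [9, Section 2]).

One part of the statement in [3] needs correction. The limit is described there as the unique solution of (1.1), but the hypotheses allow several solutions. We prove convergence to a solution with no additional hypothesis, which gives the statement of [3] whenever (1.1) has only one solution.

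Section 2 treats the update, and Section 3 states the algorithm and proves its convergence. Section 4, which the convergence proof does not use, settles the question of uniqueness. Section 5 contains two remarks.

## 2 The Symmetric Adjoint Broyden Update

Given a matrix $B_k$ and points $x_k\ne x_{k+1}$, put

$$s_k=x_{k+1}-x_k,\qquad E_k=B_k-F'(x_{k+1}),\qquad \sigma_k=-E_ks_k,\qquad \delta_k=\frac{\|E_ks_k\|}{\|s_k\|}.$$

Let $P_k=\sigma_k\sigma_k^T/\sigma_k^T\sigma_k$ be the orthogonal projector onto the span of $\sigma_k$. If $\sigma_k=0$, a case left undefined in [3], we take $P_k=0$. The tangent update [3, (3.1)] can then be written as

$$B_{k+1}=B_k-\theta_k(P_kE_k+E_kP_k)+\theta_k^2P_kE_kP_k,\qquad |\theta_k-1|\le\bar\theta, \tag{2.1}$$

where $\bar\theta\in(0,1)$ is fixed. As in [10], the parameter $\theta_k$ serves to keep the matrices nonsingular. Indeed, $\det B_{k+1}$ is a polynomial in $\theta_k$ whose value at $0$ is $\det B_k$. If $B_k$ is nonsingular, only finitely many values of $\theta_k$ must be avoided.

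We need just one property of the update.

**Lemma 2.1.** *Let $c=1-\bar\theta^2$. The update (2.1) satisfies*

$$\|B_{k+1}-F'(x_{k+1})\|_F^2+c\,\delta_k^2\le\|E_k\|_F^2 .$$

*Proof.* By (2.1),

$$B_{k+1}-F'(x_{k+1})=(I-\theta_kP_k)E_k(I-\theta_kP_k).$$

Since $\|I-\theta_kP_k\|\le1$ and $(I-\theta_kP_k)^2=I-\theta_k(2-\theta_k)P_k$, we have

$$\|B_{k+1}-F'(x_{k+1})\|_F^2\le\|(I-\theta_kP_k)E_k\|_F^2=\|E_k\|_F^2-\theta_k(2-\theta_k)\|P_kE_k\|_F^2 .$$

Finally, $\theta_k(2-\theta_k)\ge c$, and $P_kE_ks_k=E_ks_k$ gives $\|P_kE_k\|_F\ge\delta_k$. □

## 3 The Algorithm and Its Convergence

The method of [3] is as follows.

**Algorithm 3.1.**

**Step 0.** Choose $\rho,\lambda,\bar\theta\in(0,1)$, $\mu_1,\mu_2>0$, and positive numbers $\eta_k$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. Choose $x_0\in R^n$ and a nonsingular matrix $B_0$. Set $k=0$.

**Step 1.** If $F(x_k)=0$, stop. Otherwise put $d_k=-B_k^{-1}F(x_k)$.

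**Step 2.** Take $\alpha_k=1$ if

$$\|F(x_k+d_k)\|+\mu_2\|d_k\|^2\le\lambda\|F(x_k)\|. \tag{3.1}$$

Otherwise let $\alpha_k$ be the first of the numbers $t=1,\rho,\rho^2,\ldots$ for which

$$\|F(x_k+td_k)\|+\mu_1\|td_k\|^2\le(1+\eta_k)\|F(x_k)\|. \tag{3.2}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$ and compute a nonsingular $B_{k+1}$ by (2.1). Increase $k$ by one and return to Step 1.

The backtracking terminates because (3.2) holds strictly at $t=0$. Our hypotheses are those of [3], except that neither $F'$ nor $B_0$ has to be symmetric.

**Assumption 3.1.**

(i) The set $\Omega=\{x\in R^n:\|F(x)\|\le e^\eta\|F(x_0)\|\}$ is bounded.

(ii) There is $L>0$ such that $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ for all $x,y\in\Omega$.

(iii) $F'(x)$ is nonsingular at each point of $\Omega$.

Since $\Omega$ is compact, there is $m>0$ such that

$$\|F'(x)v\|\ge m\|v\|,\qquad x\in\Omega,\ v\in R^n. \tag{3.3}$$

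In the next three lemmas, Assumption 3.1 is in force and the algorithm is supposed not to stop. We write

$$r_k=\|F(x_k)\|>0,\qquad \ell_k=\sum_{j<k}\|s_j\|,\qquad a_k=\|B_k-F'(x_k)\|_F.$$

With $\mu=\min\{\mu_1,\mu_2\}$, either acceptance test gives

$$r_{k+1}+\mu\|s_k\|^2\le(1+\eta_k)r_k. \tag{3.4}$$

**Lemma 3.2.** *All iterates lie in $\Omega$. Moreover, $\sum_k\|s_k\|^2<\infty$ and $\ell_k=o(\sqrt k)$.*

*Proof.* By (3.4), $r_k\le r_0\prod_{j<k}(1+\eta_j)\le e^\eta r_0$. Summing (3.4) then gives $\mu\sum_k\|s_k\|^2\le r_0+\eta e^\eta r_0$. For $k>p$, the Cauchy–Schwarz inequality yields

$$\frac{\ell_k}{\sqrt k}\le\frac{\ell_p}{\sqrt k}+\Big(\sum_{j\ge p}\|s_j\|^2\Big)^{1/2}.$$

Let $k\to\infty$ and then $p\to\infty$. □

The errors $\delta_j$ are controlled by the length of the path.

**Lemma 3.3.** *For every $k$,*

$$c\sum_{j<k}\delta_j^2\le(a_0+L\ell_k)^2. \tag{3.5}$$

*Proof.* Lemma 2.1 and the Lipschitz condition give $a_{k+1}^2+c\delta_k^2\le(a_k+L\|s_k\|)^2$. Put $A_k=(a_k^2+c\sum_{j<k}\delta_j^2)^{1/2}$. Since $a_k\le A_k$,

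$$A_{k+1}^2\le A_k^2+2La_k\|s_k\|+L^2\|s_k\|^2\le(A_k+L\|s_k\|)^2 .$$

Hence $A_k\le a_0+L\ell_k$. □

We now prove (1.2). Define

$$\omega_k=\frac{\mu_1\|s_k\|}{\rho}+\max_{0\le\tau\le1/\rho}\|F'(x_k+\tau s_k)-F'(x_{k+1})\|,\qquad q_k=\frac2m(\delta_k+\omega_k).$$

Then $\omega_k\to0$, because $\{x_k\}$ is bounded, $s_k\to0$, and $F'$ is uniformly continuous on bounded sets. The points $x_k+\tau s_k$ are not required to lie in $\Omega$.

**Lemma 3.4.** *For every $k$,*

$$r_{k+1}\le(1+\eta)\,q_k\,r_k. \tag{3.6}$$

*Proof.* If $q_k>1$, this follows from (3.4). Suppose that $q_k\le1$, so that $\delta_k\le m/2$. By (3.3),

$$m\|d_k\|\le\|F'(x_{k+1})d_k\|=\|F(x_k)+E_kd_k\|\le r_k+\delta_k\|d_k\|,$$

and therefore

$$\|d_k\|\le 2r_k/m. \tag{3.7}$$

Take $t=\min\{1,\alpha_k/\rho\}$. Since $B_kd_k=-F(x_k)$,

$$F(x_k+td_k)=(1-t)F(x_k)-tE_kd_k+\int_0^t\big(F'(x_k+ud_k)-F'(x_{k+1})\big)d_k\,du .$$

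For $0\le u\le t$ we have $ud_k=\tau s_k$ with $0\le\tau\le1/\rho$. The definition of $\omega_k$ and (3.7) thus give

$$\|F(x_k+td_k)\|+\mu_1\|td_k\|^2\le(1-t)r_k+t(\delta_k+\omega_k)\|d_k\|\le(1-t+tq_k)r_k. \tag{3.8}$$

The right side is at most $r_k$, so $t$ satisfies (3.2). If $\alpha_k<1$, however, $t=\alpha_k/\rho$ is a step length that (3.2) rejected. Hence $\alpha_k=t=1$, and (3.8) gives $r_{k+1}\le q_kr_k$. □

Global and superlinear convergence now follow together.

**Theorem 3.5.** *Under Assumption 3.1, Algorithm 3.1 either stops at a solution of (1.1), or generates a sequence that converges to a solution $x^*$ and satisfies*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0. \tag{3.9}$$

*In the latter case, (3.1) holds and $\alpha_k=1$ for all large $k$.*

*Proof.* Suppose that the algorithm does not stop. From (3.5), $\ell_k=o(\sqrt k)$ and $\omega_k\to0$, we get $\frac1k\sum_{j<k}q_j^2\to0$. By (3.6) and the arithmetic–geometric mean inequality,

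$$\Big(\frac{r_k}{r_0}\Big)^{1/k}\le(1+\eta)\Big(\prod_{j<k}q_j\Big)^{1/k}\le(1+\eta)\Big(\frac1k\sum_{j<k}q_j^2\Big)^{1/2}\longrightarrow0. \tag{3.10}$$

Since $\mu\|s_k\|^2\le(1+\eta)r_k$ by (3.4), the root test shows that $\sum_k\|s_k\|<\infty$. So $x_k$ converges to some $x^*\in\Omega$, and $F(x^*)=0$ by (3.10).

Now $\ell_k$ is bounded, so (3.5) gives $\sum_k\delta_k^2<\infty$. Hence $q_k\to0$, and $r_{k+1}/r_k\to0$ by (3.6). Because

$$F(x_k)=F'(x^*)(x_k-x^*)+o(\|x_k-x^*\|)$$

with $F'(x^*)$ nonsingular, the ratio $r_k/\|x_k-x^*\|$ lies between two positive constants for large $k$. This proves (3.9).

Finally, $q_k\le1$ for large $k$. The proof of Lemma 3.4 then gives $\alpha_k=1$ and

$$\|F(x_k+d_k)\|+\mu_2\|d_k\|^2\le\big(q_k+4\mu_2r_k/m^2\big)r_k,$$

which is eventually at most $\lambda r_k$. □

## 4 Uniqueness of the Solution

Assumption 3.1 does not imply uniqueness, even for symmetric equations. Let $n=1$ and $F(x)=x^2-1$, and choose $x_0$ with $0<e^\eta|x_0^2-1|<1$. Then $\Omega$ is bounded and does not contain $0$, so $F'(x)=2x$ is Lipschitz continuous and nonsingular on $\Omega$. Yet $\Omega$ contains the two solutions $\pm1$.

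The next proposition gives the correct statement. Its proof uses the continuous Newton flow, a classical tool for global inversion; see [4].

**Proposition 4.1.** *Under Assumption 3.1, each connected component of $\Omega$ contains exactly one solution of (1.1). In particular, (1.1) has a unique solution if and only if $\Omega$ is connected.*

*Proof.* The solution set $Z$ lies in $\Omega$, and it is discrete by the inverse function theorem. The vector field $v(y)=-F'(y)^{-1}F(y)$ is continuous on a neighbourhood of $\Omega$. It is Lipschitz continuous on $\Omega$, since both factors are bounded and Lipschitz continuous there.

For $x\in\Omega$, Peano's theorem gives a solution of $\dot y=v(y)$, $y(0)=x$. Every such solution satisfies $F(y(t))=e^{-t}F(x)$. It therefore stays in the compact set $\Omega$ and extends to all $t\ge0$. By Gronwall's inequality it is unique, and the map $\varphi_t:x\mapsto y(t)$ is continuous on $\Omega$.

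By (3.3), $\|\dot y(t)\|\le e^{\eta-t}\|F(x_0)\|/m$. So, as $t\to\infty$, the maps $\varphi_t$ converge uniformly to a continuous map $\pi:\Omega\to Z$ that fixes each point of $Z$. A component $K$ of $\Omega$ is closed and contains the trajectories that start in it, so $\pi(K)=K\cap Z$. This set is nonempty, connected and discrete, and hence is a single point. □

## 5 Final Remarks

The update enters the convergence proof only through Lemma 2.1. Theorem 3.5 therefore holds for any sequence of nonsingular matrices satisfying the inequality of that lemma with a fixed $c>0$. An example is the nonsymmetric adjoint tangent update $B_{k+1}=B_k-\theta_kP_kE_k$, with $\theta_k$ chosen as in Section 2, for which $B_{k+1}-F'(x_{k+1})=(I-\theta_kP_k)E_k$.

The proof also gives a rate. If the algorithm does not stop, then $r_0>0$ and $x^*$ is an interior point of $\Omega$. The Lipschitz condition then shows that $\omega_k=O(\|s_k\|)$, so $\sum_kq_k^2<\infty$. By (3.10),

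$$\|F(x_k)\|\le\Big(\frac{M}{k}\Big)^{k/2}\|F(x_0)\|,\qquad k\ge1,$$

where the constant $M=(1+\eta)^2\sum_jq_j^2$ depends on the sequence generated.
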